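# Sharp Limits on What a Line Search Can Add to Nonsmooth Trust-Region Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Akbari, Peyghami and Yousefpour added a line search along the negative shortest Goldstein subgradient to a nonsmooth trust-region method. We determine the worst-case gain from this idea in a scheme where radii, trust-region steps and step lengths may be chosen with full knowledge of the objective. The optimality gap may at most double, and the subgradient must be exact whenever the radius exceeds the target radius $\Delta$. Let $Q=\Gamma/(\Delta\delta)$ be the classical iteration bound for reaching a $(\Delta,\delta)$-stationary point from an initial gap $\Gamma$. For convex functions in any dimension $n\ge3$, the optimal worst-case number of iterations is $\Theta(Q^{2/3})$ when the two kinds of step may be combined. Trust-region steps alone need $\Theta(Q)$ iterations. So do line searches alone, with exact subgradients and radii at least $\Delta$. Without convexity, even the combination needs $\Theta(Q)$. The lower bounds come from explicit functions. The $O(Q^{2/3})$ bound is an existence result and does not count the work of choosing the steps.

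**Key words:** *nonsmooth trust-region method, line search, Goldstein subdifferential, iteration complexity, lower bound*

**Mathematics Subject Classification:** *49J52, 90C25, 90C60*

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz and $f^*=\inf f$ is finite.

Many methods for (1.1), including those of [5, 14, 17], approximate the shortest convex combination $v_\Delta(x)$ of subgradients taken within distance $\Delta$ of $x$. A point is *$(\Delta,\delta)$-stationary* if $\|v_\Delta(x)\|\le\delta$. If $f(x_1)-f^*\le\Gamma$, Goldstein's steps [10] of length $\Delta$ along $-v_\Delta$ reach such a point within

$$Q=\frac{\Gamma}{\Delta\delta}$$

iterations. The trust-region (TR) method Ntrust [2] uses an approximation $v_k$ of $v_{\Delta_k}(x_k)$ as its model gradient, where $\Delta_k$ is also the TR radius. Adapting an idea from smooth optimization [15], Akbari, Peyghami and Yousefpour [1] proposed Ltrust, which searches along $-v_k$ when the trial step fails. Their experiments show savings in subproblem solves, but they give no bound on the possible saving.

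The known complexity results concern other questions. Zhang et al. [17] bounded the number of subgradient queries, and Kornowski and Shamir [13] improved the bound for convex functions. Kornowski [12] proved that the nonconvex bound is optimal for zero-respecting algorithms, in a dimension that grows with the accuracy. Davis and Jiang [8] and Kong and Lewis [11] obtained nearly linear local convergence under growth and structural assumptions. The zigzag examples of [3, 4, 16] defeat particular step rules that use subgradients at the current point only.

Here we study all iterations of the form

$$x_{k+1}=x_k-t_kv_k+p_k,\qquad t_k\ge0,\quad \|p_k\|\le\Delta_k. \tag{1.2}$$

This form contains both moves of Ltrust, for arbitrary model matrices. We require that the optimality gap never exceed twice its initial value, that no move be made when $v_k=0$, and that $v_k$ be exact whenever $\Delta_k>\Delta$. For $n\ge3$, the best choices in (1.2) give the following worst-case iteration counts.

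| Objective | Steps allowed | Iterations |
|---|---|---|
| convex | TR steps only | $\Theta(Q)$ |
| convex | line searches only, with exact $v_k$ and $\Delta_k\ge\Delta$ | $\Theta(Q)$ |
| convex | both, as in (1.2) | $\Theta(Q^{2/3})$ |
| locally Lipschitz | both, as in (1.2) | $\Theta(Q)$ |

All four upper bounds use exact subgradients, the constant radius $\Delta$ and nonincreasing function values. At that radius, the two ingredients of Ltrust therefore improve the exponent only together. For methods that, like Ltrust, take the two steps separately and require descent from each, we obtain the lower bound $\Omega(Q^{2/3})$ but do not show that it is attained.

The closest earlier result is that of Carmon et al. [6], who found the exponent $2/3$ for convex minimization with a ball optimization oracle. Their method uses momentum, and their lower bound hides information in high dimension. Our upper bound uses no momentum, and our lower bounds hold in three variables with $f$ fully known. They are limits on the steps (1.2), not on all algorithms.

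Section 2 defines the scheme. Section 3 constructs the fast combined step, and Section 4 proves the lower bounds. Section 5 treats accuracy in function value, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, and $B(x,\rho)$ is a closed ball. Let $G_\rho(x)$ be the compact set of all limits of gradients $\nabla f(y_i)$ with $y_i\to y\in B(x,\rho)$. By the gradient formula for the Clarke subdifferential [7], the Goldstein subdifferential is

$$\partial_\rho f(x)=\operatorname{conv}\bigcup_{y\in B(x,\rho)}\partial f(y)=\operatorname{conv}G_\rho(x).$$

Its shortest element is $v_\rho(x)$. For compact $W$, a vector $v\in\operatorname{conv}W$ is the shortest element of $\operatorname{conv}W$ if and only if

$$g^Tv\ge\|v\|^2\quad\text{for all }g\in W. \tag{2.1}$$

Goldstein [10] showed that, if $v=v_\rho(x)\ne0$, then

$$f\big(x-\rho v/\|v\|\big)\le f(x)-\rho\|v\|. \tag{2.2}$$

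**Algorithm 2.1: A general TR scheme with line search**

**Step 0:** Choose $x_1$ and set $k=1$.

**Step 1:** Choose $\Delta_k>0$ and a nonempty closed set $W_k\subseteq G_{\Delta_k}(x_k)$. Let $v_k$ be the shortest element of $\operatorname{conv}W_k$.

**Step 2:** If $v_k=0$, set $x_{k+1}=x_k$. Otherwise choose any point of the form (1.2) such that

$$f(x_{k+1})-f^*\le2\,(f(x_1)-f^*). \tag{2.3}$$

**Step 3:** Increase $k$ by one and return to Step 1.

A *run* is any sequence produced in this way. An iteration is *exact* if $W_k=G_{\Delta_k}(x_k)$. A run is *$\Delta$-admissible* if each iteration is exact or has $\Delta_k\le\Delta$. It is *separated* if each iteration has $t_k=0$ or $p_k=0$.

**Remark 2.1.** Ltrust either stays at $x_k$, accepts a trial step of length at most $\Delta_k$, or moves along $-v_k$. It never increases $f$. With exact directions it therefore produces separated runs that are $\Delta$-admissible for every $\Delta$, whatever its parameters and matrices.

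With the approximate directions of [14], its runs are $\Delta$-admissible if the initial and maximal radii are at most $\Delta$ and the collected subgradients are limits of gradients. Every move of Ltrust is preceded by a subproblem solve, and iterations without a move can be deleted from a run. Lower bounds on iterations thus also bound the number of subproblems.

**Remark 2.2.** The step in (2.2) is both a TR step and a line search step. With $\rho=\Delta$, it lowers $f$ by more than $\Delta\delta$ at every point that is not $(\Delta,\delta)$-stationary. This gives the three $O(Q)$ bounds in the table.

**Remark 2.3.** For $a,b>0$, replacing $f$ by $af(\cdot/b)$ maps runs to runs and $(\Gamma,\Delta,\delta)$ to $(a\Gamma,b\Delta,a\delta/b)$. It leaves $Q$ unchanged.

## 3 A Combined TR and Line Search Step

In this section $f$ is convex and $\Delta>0$ is fixed. We measure a move from $x$ to $y$ by the smallest decrease among its translates:

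$$D(x,y)=\min_{\|h\|\le\Delta}\,[f(x+h)-f(y+h)].$$

The function $D$ is continuous, $D(x,x)=0$, and $D(x,y)\le f(x)-f(y)$.

**Lemma 3.1.** *For all $x,y,y'\in\mathbb R^n$, the following hold.*

(a) $D(x,y')\ge D(x,y)+D(y,y')$.

(b) $D(x,y)\le v^T(x-y)$ *for every* $v\in\partial_\Delta f(x)$.

(c) *If $v_\Delta(y)\ne0$ and $u=-v_\Delta(y)/\|v_\Delta(y)\|$, then*

$$\liminf_{\tau\downarrow0}\frac{D(y,y+\tau u)}{\tau}\ge\|v_\Delta(y)\|.$$

*Proof.* The minimum of a sum is at least the sum of the minima, which gives (a).

If $\|h\|\le\Delta$ and $g\in\partial f(x+h)$, then $D(x,y)\le f(x+h)-f(y+h)\le g^T(x-y)$. Taking convex combinations gives (b).

For (c), let $h_\tau$ attain the minimum in $D(y,y+\tau u)$, and take $g_\tau\in\partial f(y+h_\tau+\tau u)$. By convexity, $D(y,y+\tau u)\ge-\tau g_\tau^Tu$. The subdifferential is locally bounded and has closed graph. Hence $g_\tau$ stays bounded as $\tau\downarrow0$, and each cluster point $g$ lies in $\partial_\Delta f(y)$. By (2.1), $-g^Tu\ge\|v_\Delta(y)\|$. $\square$

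The next algorithm takes proximal steps with respect to $D$.

**Algorithm 3.1: Combined steps**

**Step 0:** Given $x_1$, $\Delta>0$, $\delta>0$ and $\Gamma\ge f(x_1)-f^*$, set $k=1$.

**Step 1:** Set $v_k=v_\Delta(x_k)$ and $m_k=\|v_k\|$. If $m_k\le\delta$, stop.

**Step 2:** Set

$$q_k=\frac{\Gamma}{\Delta m_k},\quad \eta_k=\tfrac12q_k^{-2/3},\quad \ell_k=\Delta q_k^{1/3},\quad \psi_k(r)=m_k\Big((1-\eta_k)r+\frac{\eta_kr^2}{\ell_k}\Big).$$

**Step 3:** Let $x_{k+1}$ maximize $D(x_k,y)-\psi_k(\|y-x_k\|)$ over $y\in\mathbb R^n$. Increase $k$ by one and return to Step 1.

Although Step 3 is unconstrained, its solution has the form (1.2). Part (c) below is obtained by the perturbation argument familiar from Ekeland's principle [9].

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $q_k\ge1$. With $r_k=\|x_{k+1}-x_k\|$, the following hold.*

(a) $x_{k+1}=x_k-t_kv_k+p_k$ *for some $t_k\ge0$ and $\|p_k\|\le\Delta$.*

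(b) $f(x_k)-f(x_{k+1})\ge m_kr_k/2$.

(c) $m_{k+1}\le m_k\,(1-\eta_k+2\eta_kr_k/\ell_k)$.

*Proof.* Assume inductively that $f(x_k)\le f(x_1)$. Then (2.2) gives $\Delta m_k\le\Gamma$, so $q_k\ge1$ and $\eta_k\le1/2$.

By Lemma 3.1(b), the objective in Step 3 is at most $m_kr-\psi_k(r)$ at distance $r$ from $x_k$. This tends to $-\infty$, so a maximizer exists. Comparing it with $y=x_k$ gives

$$\psi_k(r_k)\le D(x_k,x_{k+1})\le v_k^T(x_k-x_{k+1})\le m_kr_k. \tag{3.1}$$

The first inequality proves (b) and continues the induction. The two ends of (3.1) show that $r_k\le\ell_k$.

Put $t_k=v_k^T(x_k-x_{k+1})/m_k^2$ and $p_k=x_{k+1}-x_k+t_kv_k$. Then $p_k\perp v_k$, and $t_km_k\ge(1-\eta_k)r_k$ by (3.1). Therefore

$$\|p_k\|^2=r_k^2-t_k^2m_k^2\le2\eta_kr_k^2\le2\eta_k\ell_k^2=\Delta^2,$$

which proves (a).

For (c), we may assume $m_{k+1}>0$. Let $u=-v_{k+1}/m_{k+1}$. Lemma 3.1(a), the maximality of $x_{k+1}$ and the monotonicity of $\psi_k$ give, for $\tau>0$,

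$$D(x_{k+1},x_{k+1}+\tau u)\le D(x_k,x_{k+1}+\tau u)-D(x_k,x_{k+1})\le\psi_k(r_k+\tau)-\psi_k(r_k).$$

Dividing by $\tau$ and applying Lemma 3.1(c), we obtain $m_{k+1}\le\psi_k'(r_k)$. $\square$

**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with $f(x_1)-f^*\le\Gamma$. Algorithm 3.1 produces a run with exact iterations, constant radius $\Delta$ and nonincreasing values. It reaches a $(\Delta,\delta)$-stationary point within $7Q^{2/3}$ iterations.*

*If $f$ is also $L$-Lipschitz and $L\Delta\le f(x_1)-f^*$, then a separated run with exact iterations, possibly nonmonotone, reaches such a point within $14Q^{2/3}$ iterations.*

*Proof.* The properties of the run follow from Lemma 3.2. Suppose $m_1,\dots,m_N>\delta$, so that $1\le q_k<Q$ for $k\le N$. Write $d_k=f(x_k)-f(x_{k+1})$. By Lemma 3.2(b),

$$\frac{r_k}{\ell_k}\le\frac{2d_k}{\Delta m_kq_k^{1/3}}=\frac{2d_k}{\Gamma}\,q_k^{2/3}\le\frac{2d_k}{\Gamma}\,Q^{2/3}.$$

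For $k<N$, Lemma 3.2(c) and the inequality $(1+\sigma)^{-2/3}\ge1-2\sigma/3$, valid for $\sigma>-1$, yield

$$q_{k+1}^{2/3}\ge q_k^{2/3}+\frac13\Big(1-\frac{2r_k}{\ell_k}\Big)\ge q_k^{2/3}+\frac13-\frac{4d_k}{3\Gamma}\,Q^{2/3}.$$

Since $\sum_k d_k\le\Gamma$, summation gives

$$Q^{2/3}\ge1+\frac{N-1}{3}-\frac43Q^{2/3}.$$

Hence $N\le7Q^{2/3}$.

For the second claim, insert $y_k=x_k-t_kv_k$ between $x_k$ and $x_{k+1}$. Since $f(y_k)\le f(x_{k+1})+L\Delta$, condition (2.3) holds at $y_k$. If $v_\Delta(y_k)=0$, stop there. Otherwise the TR step $p_k$ from $y_k$ is allowed. $\square$

## 4 Lower Bound Analysis

Let $n\ge3$ and write $x=(s,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. All our examples have the form

$$f(s,z,w)=\max\{\varphi(s,z),\,M\|w\|\}, \tag{4.1}$$

with $\varphi$ locally Lipschitz and $M>0$. The second term makes large radii useless, while $\varphi$ obstructs the line search.

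Suppose $\varphi>0$ on $B(x,\rho)$. Consider a nearby point where $f$ is differentiable. If $M\|w\|$ is active there, its gradient is the gradient of $f$. Otherwise $f=\varphi$ locally. Thus each element of $G_\rho(x)$ comes from a point $(s',z',w')\in B(x,\rho)$ and is of one of two types:

- *planar*: $(g,0)$, where $g\in\mathbb R^2$ is a limit of gradients of $\varphi$ at $(s',z')$;
- *transverse*: $(0,0,Mw'/\|w'\|)$, where $M\|w'\|\ge\varphi(s',z')$.

We identify planar elements with vectors in $\mathbb R^2$.

**Lemma 4.1.** *Let $f$ be given by (4.1), and let $x=(s,z,w)$ and $\rho>0$.*

(a) *If $\varphi(s,z)>0$ and $\rho\ge2f(x)/M$, then $v_\rho(x)=0$.*

(b) *If $\varphi\ge2M\rho$ on $B(x,\rho)$, there is a unit vector $e\in\mathbb R^{n-2}$ such that $g^T(0,0,e)\ge M/2$ for every transverse $g\in G_\rho(x)$.*

(c) *Suppose $\varphi>0$ on $B(x,\rho)$. Let $W\subseteq G_\rho(x)$ be nonempty and closed, with planar part $W'$. The shortest element of $\operatorname{conv}W$ has the form*

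$$v=(\lambda v',(1-\lambda)v''),\qquad 0\le\lambda\le1,\quad\|v''\|\le M.$$

*If $\lambda>0$, then $v'$ is the shortest element of $\operatorname{conv}W'$. If $0<\lambda<1$, then $\lambda\|v'\|^2=(1-\lambda)\|v''\|^2$.*

*Proof.* (a) Take any unit vector $e$. The points $(s,z,\pm\varphi(s,z)e/M)$ lie within distance $2f(x)/M$ of $x$. Just beyond them, $f$ coincides locally with its second term. Hence both $(0,0,Me)$ and $(0,0,-Me)$ lie in $G_\rho(x)$.

(b) Any two vectors $w'$ that give transverse elements have norms at least $2\rho$ and are at most $2\rho$ apart. Their angle is thus at most $\pi/3$. Let $e$ be the direction of one of them, or any unit vector if there is none.

(c) Group the planar and the transverse terms in a convex combination representing $v$. Then $\|v\|^2=\lambda^2\|v'\|^2+(1-\lambda)^2\|v''\|^2$. The claims follow from minimality with respect to $v'$ and $\lambda$. $\square$

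The first two examples are narrow corridors along the $s$-axis, in which every search direction points toward a wall. Take

$$\varphi(s,z)=\max\{E_+(s)+z,\;E_-(s)-z,\;H|z|\},\qquad M=64H, \tag{4.2}$$

where $E_\pm$ are continuous and piecewise linear. We assume that $H\ge\alpha\ge2$ and $\beta\ge\alpha$, and that the following hold for an interval $I=[\underline s,\overline s+1]$.

**(H1)** On $I$ we have $E_\pm\ge H$ and $|E_+-E_-|\le1$. For $s\ge\overline s$ we have $E_\pm(s)>8H$.

**(H2)** On $I$ all slopes of $E_\pm$ lie in $[\alpha,\beta]$, and each slope of $E_+$ differs from each slope of $E_-$ by at least $2/\alpha$.

**Lemma 4.2.** *Assume (4.1), (4.2), (H1) and (H2). Let $x=(s,z,w)$ satisfy $f(x)\le8H$ and $s\ge\underline s+1$.*

(a) *We have $f(x)\ge H$ and $\|v_{1/128}(x)\|>\alpha/2$.*

(b) *Consider an iteration from $x$ that is exact or has radius at most $1/128$, and that ends at a point with $f\le8H$. It decreases $s$ by at most $17\beta$. If it has $t=0$, it decreases $s$ by at most $1/4$.*

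*Proof.* Since $\varphi\ge\min\{E_+,E_-\}$, (H1) gives $s<\overline s$. For $\rho<1/4$, it follows that $\varphi\ge H$ on $B(x,\rho)$. In particular, $f(x)\ge H$.

The planar elements of $G_\rho(x)$ are *floor gradients* $(a,\pm1)$, with $a$ a slope of $E_\pm$ on $I$, and *wall gradients* $(0,\pm H)$.

Suppose a wall gradient $(0,\sigma H)$ occurs, where $\sigma=\pm1$. Its piece is active somewhere in the ball, and at that point $\sigma z'\ge1$. Hence $\sigma z'>1/2$ throughout the ball. Since $|E_+-E_-|\le1$, we conclude that

$$\text{every planar element is }(0,\sigma H)\text{ or of the form }(a,\sigma). \tag{4.3}$$

(a) Take $\rho=1/128$, so that $2M\rho=H$. Let $e$ be as in Lemma 4.1(b), and put $\sigma=0$ if no wall gradient occurs. Every $g\in G_\rho(x)$ satisfies $g^T(1,\sigma,e)\ge\alpha$. Thus $\|v_\rho(x)\|\ge\alpha/\sqrt3>\alpha/2$.

(b) Let $\rho$, $W$ and $v=(v_s,v_z,v_w)$ be the data of the iteration. We may assume $v\ne0$. Then $\rho<1/4$, by Lemma 4.1(a) if the iteration is exact and by assumption otherwise. We claim that

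$$0\le v_s\le\beta|v_z|. \tag{4.4}$$

By Lemma 4.1(c), it suffices to check this for the shortest element $v'$ of $\operatorname{conv}W'$, when $W'$ is nonempty.

If $W'$ contains a wall gradient, (4.3) shows that all its elements satisfy $0\le g_s\le\beta\sigma g_z$. These linear inequalities pass to $v'$.

Otherwise let $g=(a,\pm1)\in W'$ have the smallest first coordinate, and let $g'\in W'$ have first coordinate $a'$. If their second coordinates agree, then $(g'-g)^Tg=(a'-a)a\ge0$. If they differ, then $(g'-g)^Tg=(a'-a)a-2\ge0$ by (H2). By (2.1), $v'=g$, and (4.4) follows.

Both ends of the step have $|z|\le8$, so $t|v_z|\le16+\rho$. The decrease in $s$ is at most

$$tv_s+\rho\le\beta(16+\rho)+\rho\le17\beta.$$

If $t=0$, it is at most $\rho$. $\square$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, and let $\Gamma,\Delta,\delta>0$ satisfy $Q\ge2^{16}$. In each case below there are a function $f:\mathbb R^n\to\mathbb R$ with bounded level sets and a point $x_1$ with $f(x_1)-f^*\le\Gamma$ for which the statement holds. Here $N$ is the number of iterations a run takes to reach a $(\Delta,\delta)$-stationary point, and $S$ is the number of these with $t_k>0$.*

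(a) *The function is convex and Lipschitz, and polyhedral if $n=3$. Every $\Delta$-admissible run satisfies*

$$N+Q^{1/3}S\ge cQ.$$

*In particular, $N\ge\frac c2Q^{2/3}$, and $N\ge cQ$ if no line search is made.*

(b) *The function is Lipschitz, and every $\Delta$-admissible run satisfies $N\ge cQ$.*

(c) *The function is convex, and every run with exact iterations, $p_k=0$ and $\Delta_k\ge\Delta$ for all $k$ satisfies $N\ge cQ$.*

*Proof.* In each case we give an example with target radius $1/128$ whose own ratio $Q'$ lies in $[Q/8,Q]$. By Remark 2.3, we can then scale its radius and tolerance to $\Delta$ and $\delta$. Its initial gap becomes $Q'\Delta\delta\le\Gamma$.

**(a)** Let $K=\lfloor Q^{1/3}/8\rfloor\ge2$ and $H=K^4$. In (4.2), take

$$E_+(s)=\max_{\substack{|j|\le4K^2\\ j\text{ even}}}\Big(\frac{2js}{K}-j^2\Big),\qquad E_-(s)=\max_{\substack{|j|\le4K^2\\ j\text{ odd}}}\Big(\frac{2js}{K}-j^2\Big).$$

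The resulting $f$ is convex, Lipschitz and coercive, and $f^*=f(0)=0$.

With $y=s/K$, the $j$th term equals $y^2-(y-j)^2$. For $|y|\le4K^2-1$, the active indices therefore satisfy $|y-j|\le1$, and $y^2-1\le E_\pm(s)\le y^2$.

Set $\underline s=K^3+K$ and $\overline s=3K^3$. On $I$ the active indices lie in $[K^2,4K^2]$, and slopes with indices of different parity differ by at least $2/K$. So (H2) holds with $\alpha=2K$ and $\beta=8K$. The bounds on $E_\pm$ give the first part of (H1). Both functions increase beyond $\overline s$, where they are at least $9K^4-1>8H$. This gives the second part.

Start at $x_1=(2K^3,0,0)$, where $f(x_1)=4H$, and take tolerance $\alpha/2=K$. Then $Q'=512K^3$, and (2.3) reads $f\le8H$. By Lemma 4.2(a), the run must reach $s<\underline s+1$. By Lemma 4.2(b),

$$\frac N4+136KS\ge K^3-K-1\ge\frac{K^3}{2}. \tag{4.5}$$

This proves the main inequality. The bound on $N$ follows from $S\le N$.

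**(b)** Let $H=3\lfloor Q/1536\rfloor$. In (4.2), take

$$E_-(s)=3|s|,\qquad E_+(s)=3|s|+\operatorname{dist}(s,2\mathbb Z).$$

Then $f$ is Lipschitz and coercive, and $f^*=0$. For $s>0$, the slope of $E_-$ is $3$, and the slopes of $E_+$ are $2$ and $4$. So (H1) and (H2) hold with $\underline s=H/3$, $\overline s=3H$, $\alpha=2$ and $\beta=4$.

Start at $x_1=(4H/3,0,0)$, where $f(x_1)=4H$, and take tolerance $1$. Then $Q'=512H$, and Lemma 4.2 gives $68N\ge H-1$.

**(c)** Here the obstacle is a curved wall. Let $H=Q/256\ge256$, and in (4.1) take

$$\varphi(s,z)=\max\{-z,\;H^2\zeta\},\qquad \zeta=z+\frac{s^2}{2H},\qquad M=H.$$

Then $f$ is convex and coercive, and $f^*=0$. Start at $x_1=(H,-H/2,0)$, where $f(x_1)=H/2$, and take tolerance $1/4$. Then $Q'=Q$. By (2.3), all iterates satisfy $f\le H$, and hence

$$\zeta\le1/H,\qquad |s|\le3H/2,\qquad\|w\|\le1.$$

Consider an iterate $x=(s,z,w)$ with $s\ge H/2$. On $B(x,2)$ we have $s'\ge0.49H$. A convex combination of the two pieces of $\varphi$ gives

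$$\varphi(s',z')\ge\frac{H^2}{H^2+1}\cdot\frac{s'^2}{2H}\ge\frac H{10}.$$

The possible planar elements are $g_0=(0,-1)$ and $g(s')=(Hs',H^2)$ with $|s'-s|\le2$. With $e$ from Lemma 4.1(b), every $g\in G_{1/128}(x)$ satisfies $g^T(3,-1,e)\ge1$. Thus $\|v_{1/128}(x)\|\ge1/\sqrt{11}>1/4$, and the run must reach $s<H/2$.

We show that an iteration from $x$ decreases

$$P=s+H\zeta=s+Hz+s^2/2$$

by at most $8$. We may assume $v\neq0$, so the radius lies in $[1/128,2)$ by Lemma 4.1(a). Use the notation of Lemma 4.1(c). If $\lambda=0$, then $(s,z)$ does not move, so assume $\lambda>0$.

*Case 1: $g_0\in W'$.* If $W'=\{g_0\}$, then $s$ is unchanged and $z$ does not decrease, so $P$ does not decrease.

Otherwise let $\hat s$ be the least $s'$ with $g(s')\in W'$. Since $g_0^Tg(\hat s)<0$, the shortest point of the segment $[g_0,g(\hat s)]$ lies in its relative interior. This point has positive first coordinate, so by (2.1) it equals $v'$. It is orthogonal to the segment, and is therefore a positive multiple of $(H^2+1,-H\hat s)$.

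Thus, for some $\tau\ge0$, the step lowers $s$ by $\tau$ and raises $z$ by $\tau H\hat s/(H^2+1)$. Since $H^2\hat s/(H^2+1)\ge s-3$, the change in $P$ is

$$\frac{\tau^2}{2}+\tau\Big(\frac{H^2\hat s}{H^2+1}-s-1\Big)\ge\frac{\tau^2}{2}-4\tau\ge-8.$$

*Case 2: $g_0\notin W'$.* The sampling ball contains $(s,z-1/128,w)$. There $\zeta<0$, so the piece $H^2\zeta$ is inactive. Since the iteration is exact, $W$ must contain a transverse element, and $\|v\|\le H$.

On the other hand, $\|v'\|\ge H^2$. So $\lambda<1$, and Lemma 4.1(c) gives

$$\lambda\|v'\|=(1-\lambda)\|v''\|\,\frac{\|v''\|}{\|v'\|}\le\frac{(1-\lambda)\|v''\|}{H}.$$

The step moves $w$ by at most $2$, so it moves $(s,z)$ by at most $2/H$. As $P$ is convex and $\|\nabla P(s,z)\|\le3H$, it decreases by at most $6$.

Initially $P=H$, while $P\le H/2+1$ at any iterate with $s<H/2$. Hence $8N\ge H/2-1$. $\square$

**Remark 4.4.** The variable $w$ serves only to rule out large radii. If it is deleted, the same proofs work for $n=2$. They give (a) and (b) for runs with all radii at most $\Delta$, and (c) for the constant radius $\Delta$.

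Like the upper bounds, Theorem 4.3 does not prescribe a Lipschitz constant. In (a) and (b), the scaled examples have one of order $\Gamma/\Delta$.

## 5 Results for Function Values

Let $\mathcal F_n(L,R)$ consist of the pairs $(f,x_1)$ such that $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ has diameter at most $R$. For $\varepsilon>0$, put $\kappa=LR/\varepsilon$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold.*

(a) *For every pair in $\mathcal F_n(L,R)$, some run with exact iterations reaches $f-f^*\le\varepsilon$ within $C\kappa^{2/3}$ iterations. It can be chosen to have nonincreasing values. Alternatively, it can be chosen to be separated. With TR steps alone, $C\kappa$ iterations suffice.*

(b) *If $n\ge3$ and $\kappa\ge2^{13}$, there is a pair in $\mathcal F_n(L,R)$ with the following property. Every $(\varepsilon/L)$-admissible run that reaches $f-f^*\le\varepsilon$ in $N$ iterations, $S$ of them with $t_k>0$, satisfies*

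$$N+\kappa^{1/3}S\ge c\kappa.$$

*Hence, for $n\ge3$, both exponents in* (a) *are optimal.*

*Proof.* (a) Let $x^*$ be a minimizer. For $\|h\|\le\Delta$ and $g\in\partial f(x+h)$,

$$f^*\ge f(x+h)+g^T(x^*-x-h)\ge f(x)+g^T(x^*-x)-2L\Delta.$$

Taking convex combinations, we get

$$f(x)-f^*\le2L\Delta+\|v_\Delta(x)\|\,\|x-x^*\|. \tag{5.1}$$

From a point of $\mathcal L$ with gap $\Gamma>\varepsilon$, apply Theorem 3.3 with $\Delta=\Gamma/(8L)$ and $\delta=\Gamma/(4R)$. This stage takes at most $14(32LR/\Gamma)^{2/3}$ iterations. It ends at a $(\Delta,\delta)$-stationary point of $\mathcal L$ or, in the separated version, possibly at a point where $v_\Delta=0$. In both cases (5.1) shows that the gap is at most $\Gamma/2$, so the final point lies in $\mathcal L$.

Repeat this while the gap exceeds $\varepsilon$. Condition (2.3) holds throughout, and the stage lengths sum geometrically to $O(\kappa^{2/3})$. Using Remark 2.2 in place of Theorem 3.3 gives $O(\kappa)$.

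(b) Use the unscaled example from Theorem 4.3(a), now with $K=\lfloor(\kappa/896)^{1/3}\rfloor\ge2$. It is $64K^4$-Lipschitz. On its initial level set we have $|s|\le3K^3$, $|z|\le4$ and $\|w\|\le1/16$, so the diameter is at most $7K^3$.

By Lemma 4.2(a), accuracy $K^4/2$ requires $s<\underline s+1$. Thus (4.5) applies. Scale as in Remark 2.3, with $a=2\varepsilon/K^4$ and $b=128\varepsilon/L$. The accuracy becomes $\varepsilon$, the Lipschitz constant becomes $L$, and the radius $1/128$ becomes $\varepsilon/L$. The diameter is at most $896K^3\varepsilon/L\le R$. $\square$

## 6 Conclusions

For admissible runs of Algorithm 2.1 in dimension at least three, adding the line search lowers the optimal worst-case exponent on convex functions from $1$ to exactly $2/3$. On general Lipschitz functions it does not lower the exponent. By Theorem 4.3(a), occasional line searches are not enough: with $o(Q^{2/3})$ of them, $\Omega(Q)$ iterations are still needed. Under the conditions of Remark 2.1, these lower bounds apply to Ltrust with any radius rule and any model matrices.

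Three questions remain open. We attain the exponent $2/3$ with monotone combined steps or with nonmonotone separated steps, but not with runs that are both monotone and separated. The lower bounds do not cover inexact directions at large radii. Finally, we do not know an inexpensive way to carry out Step 3 of Algorithm 3.1.
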